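# Solving the Capacitated Subtree of a Tree Problem in $O(nH\log\log H/\sqrt{\log H})$ Expected Time on a Word RAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Each node of a rooted tree has an integer profit and a nonnegative integer demand. The capacitated subtree of a tree problem (CSTP), or tree knapsack problem, asks for a most profitable rooted subtree of total demand at most $H$. Cho's depth-first algorithm solves it in $\Theta(nH)$ time and space, where $n$ is the number of nodes. We give a randomized algorithm that always returns an optimal subtree, in expected time $O(nH\log\log H/\sqrt{\log H})$ and with $O(n+H\log n)$ words of memory. It runs on a word RAM in which $n$, $H$ and the sum of the absolute profits fit in a word, and it needs no other assumption on the tree or the data. To our knowledge, this is the first time bound for general CSTP that is $o(nH)$ as $H$ grows. The algorithm adds about $\sqrt{\log H}$ nodes at a time. It replaces table entries by short labels, from which almost all comparisons of the dynamic program can be decided exactly.

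## 1. Introduction

Let $T$ be a rooted tree on $n$ nodes, in which node $v$ has profit $c_v$ and demand $d_v$. In CSTP we choose a set of nodes of total demand at most $H$ and of maximum total profit, and a node may be chosen only together with its predecessor. In local access network design, the root is a concentrator of capacity $H$ and the chosen nodes are the customers it serves. When $T$ is a star, CSTP is the 0-1 knapsack problem.

Johnson and Niemi [12] solved the problem in $O(nC^*)$ time, where $C^*$ is the optimal value. Cho [4, Theorem 2] solved it in $\Theta(nH)$ time and space; see also Cho and Shaw [5]. Kumabe, Maehara and Sin'ya [13] extended this approach to other constraints on trees, and their bound for CSTP is again $O(nH)$.

Faster algorithms are known for special cases. For polynomially bounded profits, the results of Alman and Vassilevska Williams [1] and the reductions of Cygan *et al.* [6] give time $O(n^{2-\delta})$ for unit demands and $\tilde O(n+H^{2-\delta})$ for stars, with a small constant $\delta>0$. Pisinger [16] saves a logarithmic factor for stars when $C^*=O(H)$. The work closest to ours is that of Seddighin and Seddighin [18], who solve 0-1 knapsack with word-size profits deterministically in time
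$$O\!\left(n+nH\,\frac{\log\log\log n}{\log\log n}\right).$$
They regroup the items into batches whose weights have no short linear relation, and use concavity for the remaining items. Both steps rely on the absence of precedence constraints.

In this paper we improve both bounds of Cho's theorem for arbitrary trees. Write
$$\lambda(x)=\frac{\log\log x}{\sqrt{\log x}}\qquad(x\ge4).$$
On a word RAM with word-size integer data, our algorithm finds an optimal subtree in **expected time $O(nH\lambda(H))$** and **worst-case space $O(n+H\log n)$** (Theorem 2). For nonnegative profits, $H$ can be replaced by $\max\{4,\min(H,C^*)\}$. For stars we obtain expected time $O(n+nH\lambda(n+H))$. Thus, at the price of randomization, the doubly logarithmic saving of [18] becomes a power of the logarithm. The saving is not polynomial, and the special-case algorithms above remain faster in their own ranges.

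As in [18], we add nodes in batches, subtract linear terms from table entries, and sort the results in small groups. In a tree we cannot choose the batches freely, so their demands may satisfy many linear relations. A single ranking of the entries then fails to decide the comparisons (see Section 6). Our main new tool is a random normalization that works at all numerical scales at once (Lemma 2). For any batch of $k$ nodes it yields labels of $O(k\log k)$ bits, however long the profits are.

Several ingredients are borrowed. Lemma 1 is a variant of a lemma of Goemans reported by Radzik [17]. Keeping only the important digits comes from fusion trees [9], our sampling is a digit-by-digit form of min-wise hashing [3], and table lookup on packed words is the Four Russians method [2]. We save space by processing the larger subtree first [13, 15] and by recovering the solution through divide and conquer [11, 14].

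Section 2 fixes notation and the model. Section 3 describes the algorithms, and Section 4 proves their correctness and complexity. Section 5 treats small optimal values and stars. Section 6 gives two examples, and Section 7 concludes.

## 2. Problem Description

Let $T(v)$ be the complete subtree rooted at $v$, and let $\gamma(u,v)$ be the node set of the path from $u$ to $v$, with both ends included. For a node set $S$, let $c(S)$ and $d(S)$ be its total profit and demand. Profits are integers of either sign, and demands are integers in $[0,H]$. We assume $n\ge2$ and $H\ge4$. Logarithms have base 2 unless stated otherwise.

We regard a node set $F$ as the forest that it induces. A set $S\subseteq F$ is *closed in $F$* if it contains the predecessor of each of its members whenever that predecessor lies in $F$. The empty set is closed. The problem is
$$\text{(CSTP)}\qquad \max\{c(S): S\text{ closed in }T,\ d(S)\le H\}.$$
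For an integer array $f$ indexed by $0,\dots,H$, define
$$(\Phi_Ff)(h)=\max\{f(h-d(S))+c(S): S\text{ closed in }F,\ d(S)\le h\}.\tag{2.1}$$
The *table* of $T$ is $\Phi_T\mathbf 0$, and its last entry is $C^*$. If $F$ and $F'$ are disjoint and no edge joins them, then $\Phi_{F\cup F'}=\Phi_F\Phi_{F'}$.

We may assume that every node has at most two successors. This is arranged by inserting dummy nodes of zero profit and demand, which at most doubles $n$ and preserves the table. The *heavy path* from a node repeatedly moves to a successor with the largest subtree.

Our machine is a word RAM with word length $w\ge\log(n+H+\sum_v|c_v|)$. Arithmetic, shifts, Boolean operations and drawing a random word take constant time. All our integers have $O(w)$ bits, and space is counted in words. We use three standard results.

- The leading bit of a word can be found in $O(1)$ time [9].
- Any $m\ge4$ integers can be sorted in $O(m\log\log m)$ time and $O(m)$ space [10].
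- A static dictionary on $m$ integer keys, with $O(m)$ space and $O(1)$ worst-case lookup time, can be built in $O(m)$ expected time [7, 8].

## 3. Block Dynamic Programming Algorithm for CSTP

Put $k=\lfloor\sqrt{\log H}\rfloor$. The basic operation is the *block move* $\mathrm{Block}(F,f)$, which returns $\Phi_Ff$ for a forest with at most $k$ nodes. If the capacity is below a sufficiently large absolute constant $H_0$, we instead take $k=1$ and evaluate (2.1) directly.

### 3.1. The optimal value

**Algorithm 1.** Call $\mathrm{Add}(\text{root},\mathbf0)$, where $\mathrm{Add}(v,f)$ is the following procedure. The array $f$ is passed by reference and is never modified.

1. If $|T(v)|\le k$, return $\mathrm{Block}(T(v),f)$.
2. Let $u$ be the last node on the heavy path from $v$ with $|T(v)|-|T(u)|<k$. Put $U=T(v)\setminus T(u)$ and $\gamma=\gamma(v,u)$.
3. Let $u_1$ be the heavy successor of $u$, and set $g:=\mathrm{Add}(u_1,f)$. If $u$ has another successor $u_2$, set $g:=\mathrm{Add}(u_2,g)$.
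4. Set $g:=\mathrm{Block}(U\setminus\gamma,g)$ and $g':=\mathrm{Block}(U,f)$.
5. Return the array $h\mapsto\max\{g'(h),\ g(h-d(\gamma))+c(\gamma)\}$.

Here and below, a term with a negative array index is omitted. The node $u_1$ exists because $|T(v)|>k$ forces $|T(u)|>1$.

### 3.2. The block move

Pad $F$ with isolated dummy nodes to exactly $k$ nodes, and number them $1,\dots,k$ in depth-first order. Regard $c$ and $d$ as vectors in $\mathbb Z^k$. In calls with a reduced capacity $H$, replace any demand exceeding $H$ by $H+1$. Let $i^+$ be the first index after the subtree of $i$ in $F$. The depth-first recursion is
$$G_{k+1}=f,\qquad G_i(h)=\max\{G_{i^+}(h),\ G_{i+1}(h-d_i)+c_i\}.\tag{3.1}$$
Break ties in favor of the first term. Each entry then has a definite witness $S$, with $G_i(h)=f(t)+c(S)$ and $t=h-d(S)$. We call $t$ its *origin*.

In place of $G_i(h)$ we store a *record*, consisting of $S$ and a short label of $t$. The labels are constructed as follows.

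**Digits.** Let $M$ be the power of two with $k^4\le M<2k^4$, and let $Q=\{0,\dots,M-1\}^k$. For integers $y$ and $i$, put
$$\operatorname{dig}_i(y)=\lfloor y/M^i\rfloor\bmod M,\qquad \operatorname{ord}(y)=\lfloor\log_M|y|\rfloor\quad(y\ne0).$$
Digits in negative positions are zero. For $a\in\mathbb Z^k$, define its set of *scales*
$$A(a)=\{\operatorname{ord}(a\cdot u): u\in\{-M,\dots,M\}^k,\ a\cdot u\neq0\}.$$

**Procedure Align$(a)$.** This procedure defines a random map $z_a:\mathbb Z\to Q$. If $a=0$, take $z_a=0$. Otherwise put
$$I=A(a)+\{-1,0,1\},\qquad J=A(a)+\{-2,-1,0,1\}.$$
Draw an integer $\sigma$ uniformly from $[0,M^{1+\max I})$. For each position in $I$, draw a uniformly random ordering of $\{0,\dots,M-1\}\times\{1,\dots,M^k\}$. These choices are independent, and they are shared by all arguments $x$. Define $z_a(x)$ as follows.

1. Put $\hat x=\sum_{i\in J}\operatorname{dig}_i(x)M^i$.
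2. For $z\in Q$, let $W_x(z)$ be the string of digits of $\hat x+\sigma-a\cdot z$ in the positions $I$, from highest to lowest. Let $N_\pi(x)$ count the $z\in Q$ for which $W_x(z)$ begins with the string $\pi$.
3. Build a string $\omega(x)$ one digit at a time. Given its current prefix $\pi$, take the first element of
$$\{(b,j):0\le b<M,\ 1\le j\le N_{\pi b}(x)\}\tag{3.2}$$
in the ordering for the next position, and append its digit $b$.
4. Let $z_a(x)$ be the lexicographically first $z\in Q$ with $W_x(z)=\omega(x)$.

Every prefix chosen in step 3 has a positive count, so step 4 is well defined. The result depends only on $\hat x$. We store $z_a(x)$ and $a\cdot z_a(x)$ in a dictionary indexed by $\hat x$.

**Labels.** Run Align$(d)$ and Align$(c)$ independently. Draw a further independent integer $\tau$ uniformly from $[0,M^{2+\max A(c)})$, with $\tau=0$ if $c=0$.

Divide the indices $t=0,\dots,H$ into *groups* according to the key $t-d\cdot z_d(t)$. A group has at most $M^k$ members, since the key and $z_d(t)$ determine $t$. Put
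$$R(t)=f(t)-c\cdot z_c(f(t))+\tau.$$
Let $\rho(t)$ be the rank of $R(t)$, counted from 0, among the distinct values of $R$ in the group of $t$.

For $\alpha\in A(c)$, call $\lfloor y/M^{\alpha+2}\rfloor$ the *$\alpha$-prefix* of $y$. Equality of $\alpha$-prefixes divides the ranks of a group into intervals. The *level* of an interval is the least $j\ge0$ for which $\lfloor\rho/2^j\rfloor$ is constant on it. Let $\ell_\alpha(t)$ be the level of the interval containing $\rho(t)$.

The label of $t$ consists of:

- the vectors $z_d(t)$ and $z_c(f(t))$;
- the digits of $R(t)$ in the positions $A(c)+\{-4,\dots,1\}$;
- the rank $\rho(t)$ and the levels $\ell_\alpha(t)$ for $\alpha\in A(c)$.

**Procedure Compare.** The two terms in (3.1) have witnesses $S,S'$ and origins $t,t'$ with $t+d(S)=t'+d(S')$. Let $s=\mathbf 1_S-\mathbf 1_{S'}$, so that $t'-t=d\cdot s$. We need the sign of
$$\Delta=f(t')-f(t)-c\cdot s.$$
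The following steps use only the two records and the vectors $c,d$.

1. If $d\cdot(z_d(t')-z_d(t)-s)\ne0$, report failure.
2. Put $u=z_c(f(t'))-z_c(f(t))-s$. If $c\cdot u=0$, return the sign of $\rho(t')-\rho(t)$.
3. Put $\alpha=\operatorname{ord}(c\cdot u)$, which belongs to $A(c)$. If $\operatorname{dig}_{\alpha+1}(R(t'))\in\{0,M-1\}$, report failure.
4. Put $j=\ell_\alpha(t)$. If $\ell_\alpha(t')\ne j$ or $\lfloor\rho(t')/2^j\rfloor\ne\lfloor\rho(t)/2^j\rfloor$, return the sign of $\rho(t')-\rho(t)$.
5. Compute
$$\tilde\Delta=c\cdot u+\sum_{i=\alpha-4}^{\alpha+1}\bigl(\operatorname{dig}_i(R(t'))-\operatorname{dig}_i(R(t))\bigr)M^i.$$
If $|\tilde\Delta|\ge M^{\alpha-4}$, return its sign. Otherwise report failure.

**Procedure Block$(F,f)$.** We shall see that a record fits in a field of $B=\Theta(k\log k)$ bits. Put $r=\lfloor\log H/(8B)\rfloor=\Theta(k/\log k)$.

1. Compute the labels, and tabulate $c(S)$ and $d(S)$ for all $S\subseteq F$.
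2. Build a lookup table indexed by a node $i$ and two strings of $r$ records. To fill an entry, add $i$ to every witness in the second string, and apply Compare to the $r$ pairs. Store the $r$ winning records, or a failure mark if any comparison fails. Entries for malformed inputs are arbitrary.
3. Store row $k+1$ as the packed string of records $(\emptyset,\text{label of }h)$ for $0\le h\le H$.
4. For $i=k,\dots,1$, form row $i$ by (3.1). Copy the positions $h<d_i$ from row $i^+$. Cut the other positions into runs of length $r$, and process each run by one lookup. If the lookup fails, or the last run is short, compute that run directly from the exact values $f(h-d(S))+c(S)$.
5. Return the exact values of the records in row 1.

### 3.3. The optimal solution

In the next algorithm, $H$ is the original capacity and $h$ is the capacity of the current subproblem. The first call is $\mathrm{Solve}(T,H)$.

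**Algorithm 2.** $\mathrm{Solve}(T',h)$, where $m=|T'|$.

1. If $m\le5+\frac12\log H$, solve the problem by enumerating all subsets. Otherwise, if $h=0$, solve it by the depth-first algorithm [4] in $O(m)$ time and space. In either case, stop.
2. Let $v$ be the first node on the heavy path from the root with $|T'(v)|\le2m/3$, and let $\gamma$ be the path from the root to $v$. Put $T_1=T'\setminus T'(v)$ and $T_2=T'(v)$. Obtain $T_1^0,T_2^0$ from these trees by setting the profits and demands on $\gamma$ to zero.
3. Use Algorithm 1, with capacity $h$, to compute the tables $P_1,P_1^0,P_2^0$ of $T_1,T_1^0,T_2^0$. Find a choice attaining
$$\max\Bigl\{P_1(h),\ c(\gamma)+\max_{h_1+h_2=h-d(\gamma)}\bigl(P_1^0(h_1)+P_2^0(h_2)\bigr)\Bigr\}.\tag{3.3}$$
Then discard the tables.
4. If the first term was chosen, return $\mathrm{Solve}(T_1,h)$. Otherwise return $\gamma\cup\mathrm{Solve}(T_1^0,h_1)\cup\mathrm{Solve}(T_2^0,h_2)$.

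## 4. Correctness and Complexity of the Algorithms

**Theorem 1.** *For every outcome of the random choices, Algorithm 1 returns the table of $T$ and Algorithm 2 returns an optimal solution of CSTP.*

**Proof.** We first show that any sign returned by Compare is correct.

The group keys of $t'$ and $t$ differ by $-d\cdot(z_d(t')-z_d(t)-s)$. After step 1, the origins therefore lie in the same group, and their ranks determine the sign of $R(t')-R(t)$. By the definition of $R$,
$$\Delta=R(t')+c\cdot u-R(t).\tag{4.1}$$
This justifies step 2.

After step 3, the integers $R(t')+c\cdot u$ and $R(t')$ have the same $\alpha$-prefix. Indeed, $|c\cdot u|<M^{\alpha+1}$, and digit $\alpha+1$ of $R(t')$ is neither $0$ nor $M-1$.

The test in step 4 holds exactly when the two ranks lie in different intervals. It clearly does not hold for ranks in the same interval. Conversely, suppose that both intervals have level $j$ and the same value of $\lfloor\rho/2^j\rfloor$. If $j=0$, the ranks are equal. If $j>0$, both intervals meet both halves of the same dyadic interval of length $2^j$. Both then contain its two middle points, so they coincide.

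If step 4 returns, the $\alpha$-prefixes of $R(t')$ and $R(t)$ thus differ, and (4.1) has the sign of $R(t')-R(t)$. Otherwise the prefixes agree. Then $\tilde\Delta$ omits only the digits below position $\alpha-4$, and
$$|\Delta-\tilde\Delta|<M^{\alpha-4}.\tag{4.2}$$
This justifies step 5.

Failed comparisons are redone exactly, so Block evaluates (3.1) correctly. A closed set in the forest $\{i,\dots,k\}$ either avoids the whole subtree of $i$, or consists of $i$ and a closed set in $\{i+1,\dots,k\}$. By induction, $G_i=\Phi_{\{i,\dots,k\}}f$. Hence Block returns $\Phi_Ff$.

Now consider $\mathrm{Add}(v,f)$. The closed sets in $T(v)$ that avoid $u$ are exactly the closed sets in $U$. Those containing $u$ consist of $\gamma$ and arbitrary closed sets in $U\setminus\gamma$, $T(u_1)$ and $T(u_2)$. No edge joins these three forests. By induction, Add returns $\Phi_{T(v)}f$.

The same distinction, applied to $v$ in Algorithm 2, shows that (3.3) is the optimal value of the subproblem. Setting the data on $\gamma$ to zero ensures that these nodes are counted exactly once. The set returned in step 4 is closed and feasible, and by induction it attains (3.3). □

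For the running time we need three lemmas, in which $H\ge H_0$ and hence $k\ge2$. The first bounds the number of scales independently of the size of the entries of $a$.

**Lemma 1.** *For every $a\in\mathbb Z^k$, we have $|A(a)|<6k$.*

**Proof.** Otherwise there are $u_1,\dots,u_{3k}\in\{-M,\dots,M\}^k$ for which the numbers $\operatorname{ord}(a\cdot u_j)$ are distinct and have the same parity. Consider the $M^{3k}$ sums $\sum_jb_ju_j$ with integers $0\le b_j<M$.

These sums are distinct. To see this, subtract two of them and take the inner product with $a$. Let $\alpha$ be the highest order whose coefficient is nonzero. Its term has absolute value at least $M^\alpha$, while the other terms contribute at most
$$(M-1)(M^{\alpha-1}+M^{\alpha-3}+\cdots)=\frac{M^{\alpha+1}}{M+1}<M^\alpha.$$

Each coordinate of each sum has absolute value less than $3kM^2$. Therefore $M^{3k}\le(6kM^2)^k$, or $M\le6k$. This contradicts $M\ge k^4$. □

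The next lemma says that if $x'-x$ is close to $a\cdot s$, then the normalized numbers $x-a\cdot z_a(x)$ and $x'-a\cdot z_a(x')$ are usually close as well, at whatever scale this happens.

**Lemma 2.** *Fix $a\in\mathbb Z^k$, integers $x,x'$ and $s\in\{-1,0,1\}^k$. With probability $1-O(k^{-2})$, where the implied constant is absolute,*
$$|a\cdot(z_a(x')-z_a(x)-s)|\le M^3\,|x'-x-a\cdot s|.\tag{4.3}$$

**Proof.** Assume $a\ne0$. Put $e=x'-x-a\cdot s$ and
$$\delta=\hat x'-\hat x-a\cdot s=e+(x-\hat x)-(x'-\hat x').$$
Both $x-\hat x$ and $x'-\hat x'$ have zero digits in the positions $J$. Suppose that $i\le j$, $j\ge0$, $\{i-1,\dots,j\}\subseteq J$ and $|e|<M^{i-1}$. Then both of these numbers have residues in $[0,M^{i-1})$ modulo $M^{j+1}$, and so
$$\delta\equiv\delta'\pmod{M^{j+1}}\quad\text{for an integer }\delta'\text{ with }|\delta'|<2M^{i-1}.\tag{4.4}$$

Call $i\in I$ *high* if $|e|<M^{i-1}$. The high positions are the first $L$ positions of our strings, for some $L\le|I|<18k$.

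*Step 1: the two lists of strings nearly agree in the high positions.* Call $z\in Q$ *bad* if $z+s\notin Q$, or if $W_x(z)$ and $W_{x'}(z+s)$ differ in a high position. The first condition holds for at most a fraction $k/M$ of $Q$.

For the second condition, the two strings are taken from $y$ and $y+\delta$, where $y=\hat x+\sigma-a\cdot z$. For a high position $i\ge0$, the number $y$ is uniform modulo $M^{i+1}$. By (4.4) with $j=i$, digit $i$ changes with probability at most $|\delta'|/M^i<2/M$. Negative positions never differ. The fraction $\beta$ of bad vectors therefore satisfies
$$\mathbb E\beta\le(k+2L)/M.$$
Matching each vector $z$ that is not bad with $z+s$ gives, for every $l\le L$,
$$\sum_{|\pi|=l}|N_\pi(x)-N_\pi(x')|\le2\beta M^k.\tag{4.5}$$

*Step 2: the sampled strings usually agree in the high positions.* Fix $\sigma$. The set (3.2) has $N_\pi(x)$ elements, and its first element is uniformly distributed. Hence $\omega(x)$ begins with $\pi$ with probability $N_\pi(x)/M^k$.

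Suppose that both samples begin with $\pi$. This event is independent of the ordering for the next position. Their next digits can differ only if the first element of the union of their two sets (3.2) lies in the symmetric difference. This has probability at most
$$\frac1{N_\pi(x)}\sum_b|N_{\pi b}(x)-N_{\pi b}(x')|.$$
Multiply by $N_\pi(x)/M^k$, sum over the possible prefixes $\pi$ of length $l-1$, and use (4.5). For each $l\le L$, the first difference occurs at the $l$-th digit with probability at most $2\beta$. Averaging over $\sigma$, the samples differ in some high position with probability at most $2L(k+2L)/M=O(k^{-2})$.

*Step 3: agreement implies (4.3).* Suppose that the samples agree in all high positions. Put $u=z_a(x')-z_a(x)-s$, and assume for a contradiction that $|a\cdot u|>M^3|e|$. Then $\alpha=\operatorname{ord}(a\cdot u)$ lies in $A(a)$ and $|e|<M^{\alpha-2}$. Thus $\alpha-1,\alpha,\alpha+1$ are high positions.

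The integers
$$y=\hat x+\sigma-a\cdot z_a(x),\qquad y'=\hat x'+\sigma-a\cdot z_a(x')$$
have equal digits in these three positions. Hence $y'-y\equiv\eta\pmod{M^{\alpha+2}}$ for an integer $\eta$ with $|\eta|<M^{\alpha-1}$. Also $y'-y=\delta-a\cdot u$. Applying (4.4) with $i=\alpha-1$ and $j=\alpha+1$, we obtain
$$a\cdot u\equiv\delta'-\eta\pmod{M^{\alpha+2}},\qquad|\delta'-\eta|<M^\alpha.$$
Since $M^\alpha\le|a\cdot u|<M^{\alpha+1}$, the difference of the two sides is nonzero and has absolute value less than $M^{\alpha+2}$. This is a contradiction. □

**Lemma 3.** *A block move takes $O(H\log k)$ expected time and $O(H\log k)$ space.*

**Proof.** *Sizes and preprocessing.* By Lemma 1, a label contains $O(k)$ digits and $O(k)$ levels. A level is at most $k\log M$, so each digit or level needs $O(\log k)$ bits. The two vectors and the rank need $O(k\log k)$ bits, and a witness needs $k$ bits. This justifies the choice of $B$.

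We find $A(c)$ and $A(d)$ by enumeration. There are $M^{O(k)}$ possible values of $\hat x$, and each is processed in $M^{O(k)}$ time. Thus Align takes $2^{O(k\log k)}=H^{o(1)}$ expected time and space. The lookup table of Block has at most $kH^{1/4}$ entries, each computed in $k^{O(1)}$ time. All of this costs $O(H)$.

*Computing the labels.* Since $M$ is a power of two, one mask operation produces $\hat x$. Dictionary lookups then give both vectors, the group key and $R(t)$ in constant time. One more mask and a dictionary with $M^{O(k)}$ keys give the required digits of $R(t)$ in packed form.

The group keys lie in a range of length $O(kMH)=O(H^2)$, so radix sorting forms the groups in $O(H)$ time. Sorting within the groups costs $O(\log\log M^k)=O(\log k)$ per element.

It remains to find the levels. For consecutive ranks $\rho,\rho+1$, the scales $\alpha$ that put them in different intervals form an initial segment of $A(c)$ in increasing order. Binary search finds this segment in $O(\log k)$ time. Let $b_\rho$ be the bit length of $\rho\ \mathrm{XOR}\ (\rho+1)$. The level of an interval is the maximum of $b_\rho$ over its consecutive pairs, or zero for a singleton.

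Sweep the ranks upwards, maintaining for every $\alpha$ this maximum over the part of the current interval already seen. In passing from $\rho$ to $\rho+1$, an entry is reset to zero if its scale separates the two ranks. Otherwise it is replaced by its maximum with $b_\rho$. The whole vector has $O(k\log k)$ bits, so one lookup in a precomputed table of size $H^{o(1)}$ performs the update. A downward sweep and an entrywise maximum, also by lookup, give all the levels. The labels therefore cost $O(H\log k)$ in total.

*Failure probability.* The witnesses compared in (3.1) are determined by $F$, $f$ and the tie rule. They do not depend on the random choices, so Lemma 2 applies to each comparison.

With $a=d$, $x=t$ and $x'=t'$, the right side of (4.3) is zero. Step 1 of Compare thus fails with probability $O(k^{-2})$.

Once the two maps are fixed, $\alpha$ is fixed, and $\tau$ makes digit $\alpha+1$ of $R(t')$ uniform. Step 3 thus fails with probability at most $2/M$.

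Finally take $a=c$, $x=f(t)$ and $x'=f(t')$. With probability $1-O(k^{-2})$ we have $|c\cdot u|\le M^3|\Delta|$. If this holds and step 5 is reached, then $|\Delta|\ge M^{\alpha-3}$. By (4.2), $|\tilde\Delta|\ge M^{\alpha-4}$, so step 5 succeeds.

Altogether, each comparison fails with probability $O(k^{-2})$.

*Computing the rows.* A run of $r$ records can be read or written in $O(1)$ time at any offset. By the union bound, its lookup fails with probability $O(r/k^2)$, and redoing it costs $O(r)$. The expected cost of a run is therefore $O(1+r^2/k^2)=O(1)$. All rows together take $O(k(H/r+r))=O(H\log k)$ expected time and occupy $O(H\log k)$ words. Decoding row 1 takes $O(H)$ time. □

**Theorem 2.** *On the word RAM of Section 2, an optimal solution of CSTP can be found by a randomized algorithm that is always correct, takes expected time*
$$O\!\left(\frac{nH\log\log H}{\sqrt{\log H}}\right),$$
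*and uses $O(n+H\log n)$ words in the worst case.*

**Proof.** First consider Algorithm 1 on a tree with $m$ nodes. In a call that passes step 1, the choice of $u$ gives
$$|U\cup\{u\}|+|T(u_2)|\ge k,$$
where an absent subtree has size zero. The sets $U\cup\{u\}$ of different calls are disjoint, so at most $2m/k$ calls have $|U\cup\{u\}|\ge k/2$.

In every other such call, both recursive calls receive more than $k/2$ nodes. The calls receiving more than $k/2$ nodes form a subtree of the recursion tree. Its leaves receive disjoint node sets, so it has at most $2m/k$ leaves and fewer branching nodes. Hence there are $O(m/k+1)$ calls in all.

Let $h\ge H_0$ be the capacity and $k=\lfloor\sqrt{\log h}\rfloor$. By Lemma 3, Algorithm 1 takes expected time
$$O\bigl(m+(m/k+1)\,h\log k\bigr).\tag{4.6}$$
This is $O(mh\lambda(h))$ when $k=O(m)$. For $h<H_0$ the time is $O(m)$.

A call holds no array of its own while it waits for the call on $u_1$, and it holds one array while it waits for the call on $u_2$. Since $|T(u_2)|\le|T(v)|/2$, at most $\log m$ calls wait in the second way at any time. The space is therefore $O(m+h\log m+h\log k)$.

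Now consider Algorithm 2. The calls that stop in step 1 have disjoint node sets. Each costs $O(m\sqrt H)$, so together they cost $O(n\sqrt H)$.

Every other call has $h\ge1$ and $m>\frac12\log H$, so its block size is $O(m)$. Apart from recursion, it takes $O(mh)$ expected time. If $h\ge\max\{H_0,\sqrt H\}$, it takes only $O(mh\lambda(H))$, because then $\lambda(h)=O(\lambda(H))$.

The predecessor of $v$ has a subtree with more than $2m/3$ nodes, and $v$ is its heavy successor. Thus $m/3-1/2<|T_2|\le2m/3$. Since $m\ge6$, both $T_1$ and $T_2$ have at most $3m/4$ nodes. At recursion depth $j$, the node sets are therefore disjoint, each has size at most $(3/4)^jn$, and the capacities sum to at most $H$.

The calls with $h\ge\max\{H_0,\sqrt H\}$ consequently cost
$$O\Bigl(\sum_{j\ge0}(3/4)^jnH\lambda(H)\Bigr)=O(nH\lambda(H)).$$
The remaining calls cost
$$O\Bigl(\sum_{j\ge0}\min\{n\sqrt H,\ (3/4)^jnH\}\Bigr)=O(n\sqrt H\log H)=O(nH\lambda(H)).$$

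Only one call of Solve holds tables at a time, and in that call $\log k=O(\log m)$. The trees on the recursion stack have geometrically decreasing sizes. The total space is $O(n+H\log n)$. □

## 5. Small Optimal Values and Stars

Cho [4] combines his algorithm with that of Johnson and Niemi to obtain time $O(n\min(H,C^*))$. For nonnegative profits, this bound improves in the same way. Both results of this section use the model of Section 2, and both algorithms are always correct.

**Corollary 1.** *Suppose that all profits are nonnegative, and let $K=\max\{4,\min(H,C^*)\}$. An optimal solution of CSTP can be found in $O(nK\lambda(K))$ expected time, without knowing $C^*$ in advance.*

**Proof.** Delete every node whose path from the root has demand exceeding $H$. Every remaining node has $c_v\le C^*$.

Put $D=1+d(T)$, and form the *exchanged instance* with demands $c_v$ and profits $Dc_v-d_v$. Its optimum at capacity $p$ first maximizes $c(S)$ subject to $c(S)\le p$, and then minimizes $d(S)$. Both quantities can be read from the optimal value. Its table therefore gives the least demand for every attainable profit within its range.

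Start with $X=\max\{4,\max_vc_v\}$. If $X\ge H$, finish by Theorem 2. Otherwise, if $n\le\frac12\log X$, finish by enumeration. In the remaining case, compute the table of the exchanged instance up to capacity $2X$. By (4.6), this takes $O(nX\lambda(X))$ expected time. Let $p$ be the largest profit in $[0,2X]$ of a feasible solution of the original instance.

If $C^*>X$, deleting leaves one at a time from an optimal subtree produces a feasible profit in $(X,2X]$, since each deletion loses at most $X$. Hence $p\le X$ implies $p=C^*$. In that case we recover a solution from the exchanged instance with capacity $p$, by Theorem 2, or by the depth-first algorithm if $p<4$. If $p>X$, we double $X$ and repeat.

We double only when $X<\min(H,C^*)$. Every capacity used is therefore $O(K)$, and the costs form a geometric sum. □

**Corollary 2.** *The 0-1 knapsack problem can be solved in $O(n+nH\lambda(n+H))$ expected time.*

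**Proof.** If $H\ge n^{1/3}$, then $\lambda(H)=O(\lambda(n+H))$, and Theorem 2 applies. Otherwise, take all items of zero demand and positive profit. For each demand $j\ge1$, keep at most $\lfloor H/j\rfloor$ items, choosing the most profitable ones by linear-time selection. This leaves $O(H\log H)$ items, and ordinary dynamic programming takes $O(H^2\log H)=O(n)$ time. □

## 6. Examples

The first example shows why ranks alone do not suffice. Let $F$ consist of two isolated nodes with $d=(1,1)$ and $c=(4,1)$, and let $f(0)=0$ and $f(1)=f(2)=2$. The best value offered by each origin is as follows.

| Capacity | Origin 0 | Origin 1 | Origin 2 |
|---|---|---|---|
| $h=1$ | **4** | 2 | not available |
| $h=2$ | 5 | **6** | 2 |

Origin 0 beats origin 1 at one capacity and loses to it at the next, so no fixed ranking of the origins gives both answers. The cause is the relation $d\cdot(1,-1)=0$, for which $c\cdot(1,-1)\neq0$. The term $c\cdot u$ in (4.1) accounts for such relations.

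The second example shows how labels shorten long profits. Take $k=2$, $M=16$ and $c=(16^{100},1)$. Then $A(c)=\{0,1,99,100,101\}$. A label keeps the digits of $R(t)$ in positions $0,1,2$ and $95,\dots,102$. All other digits enter a comparison only through the rank and the five levels.

We report no computational experiments. The preprocessing constants are large, and our claims are asymptotic.

## 7. Conclusions

For word-size integer data, CSTP can be solved exactly on a word RAM in expected time $O(nH\log\log H/\sqrt{\log H})$ and space $O(n+H\log n)$, including recovery of the optimal subtree. The time saving comes from deciding the comparisons of the depth-first recursion on short labels, which is possible for every block of nodes, whatever its demands and profits. We do not know whether the same bound can be achieved deterministically, or whether a polynomial factor can be saved on general trees.
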